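# The Rubinstein–Singla Correlation Gap Is Below 1/2, and Measured Continuous Greedy Has the Optimal Value-Oracle Ratio for Marginals up to 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

For a non-monotone submodular function, independent sampling can be arbitrarily worse than the best correlated distribution with the same marginals. Rubinstein and Singla recovered a constant fraction by allowing sampled elements to be discarded. Chekuri and Livanos raised the constant to $1/e$. Using the Measured Continuous Greedy algorithm, they also gave a better bound when all marginals are at most $p$.

We study how far these bounds can be improved. Cut functions show that the constant is at most $1/2$, and $1/2$ is the right value for quadratic functions. We show that in general the constant is at most $30/61$. For every $p\le 1/2$ and every scaling factor $b\le 1$, we then determine the best ratio to the concave closure that subexponentially many value queries can achieve. It is $(e^{-pb}-e^{-b})/(1-p)$, and Measured Continuous Greedy attains it up to an arbitrarily small additive error. Unlimited queries improve this ratio by a factor of at most $1+(pb)^3$. They do improve it when $b=1$ and $0.3\le p\le 1/2$.

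## 1 Introduction

Many algorithms for stochastic optimization replace an optimal solution by its vector of marginal probabilities $x$, and then sample the elements independently. The correlation gap [ADSY12] measures the loss in this step. It compares the multilinear extension $F(x)$, the value of independent sampling, with the concave closure $f^+(x)$, the value of the best distribution with marginals $x$. For monotone submodular functions the worst ratio is exactly $1-1/e$ [CCPV07, ADSY12]. Without monotonicity it is $0$, as a single directed edge shows.

**The gap of Rubinstein and Singla.** For their submodular prophet inequality, Rubinstein and Singla [RS17] replaced $f$ by $f_{\max}(S)=\max_{T\subseteq S}f(T)$. They proved that its multilinear extension satisfies $F_{\max}(x)\ge f^+(x)/200$. Chekuri and Livanos [CL21] obtained $1/e$ by finding a point $y\le x$ with $F(y)\ge f^+(x)/e$. In the worst case, discarding elements after sampling is no stronger than lowering the marginals beforehand (Lemma 2.1). Both versions are therefore described by

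$$
\kappa(p)=\inf\left\{\frac{\max_{0\le y\le x}F(y)}{f^+(x)}\;:\; f\ge 0\text{ submodular},\ \|x\|_\infty\le p,\ f^+(x)>0\right\}.
$$

The main technical result of [CL21] on this gap is their Theorem 1.3. It concerns a downward-closed polytope $\mathcal P\subseteq[0,p]^n$ and a scaling factor $b\le1$, which is needed for contention resolution. It says that Measured Continuous Greedy (MCG) [FNS11] finds $y\in b\cdot\mathcal P$ with

$$
F(y)\ \ge\ \Big(\int_0^b e^{t-b}\max\{1-p,\,e^{-t}\}\,dt\Big)\cdot\max_{z\in\mathcal P}f^+(z). \tag{1}
$$

**Motivation and technical challenges.** Neither bound in [CL21] comes with a matching example. The best explicit lower bound on $\kappa(1)$ that we know is now $2\sqrt3-3>0.4641$. It follows by averaging an inequality of Aggarwal and Du [AD26, Theorem 4.2] over an optimal distribution. The best upper bound that we know is $1/2$, given by an undirected edge with marginals $(1/2,1/2)$. Du [Du26, Section 10.3] showed that $1/2$ is exact for quadratic functions, so it is a natural candidate for the general answer.

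The known hardness constructions with ratio below $1/2$ do not decide this question. They bound $F$ at symmetric points, or at points chosen without looking at $f$. An upper bound on $\kappa$ must control every point below $x$.

### 1.1 Our contributions

**Unrestricted marginals.** Our first result rules out $1/2$.

**Theorem 1.1.** *For $p\in[1/2,1]$ we have $\kappa(p)\le 30/(34+27p)$. In particular, for every $\varepsilon>0$ there are a non-negative submodular $f$ and a vector $x$ with $f^+(x)>0$ and*
$$F_{\max}(x)\le\Big(\frac{30}{61}+\varepsilon\Big)f^+(x).$$

It follows that the relaxation of the prophet used in [CL21] can be worth more than twice the prophet, even when there is no feasibility constraint (Corollary 3.1).

**Marginals at most 1/2.** In this range we find the optimal form of (1). For $p<1$ define

$$
\alpha(p,b)=\int_0^b e^{t-b}e^{-pt}\,dt=\frac{e^{-pb}-e^{-b}}{1-p}.
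$$

**Theorem 1.2.** *Fix $p\in(0,1)$ and $b\in(0,1]$.*

1. *Let $f$ be non-negative submodular, let $\mathcal P\subseteq[0,p]^n$ be a downward-closed solvable polytope, and let $\varepsilon>0$. With $\mathrm{poly}(n,1/\varepsilon)$ value queries and linear optimizations, MCG finds $y\in b\cdot\mathcal P$ such that, with high probability,*
$$F(y)\ge\alpha(p,b)\max_{z\in\mathcal P}f^+(z)-\varepsilon\max_Sf(S).$$

2. *Let $p\le1/2$ and $\varepsilon>0$. There is $c>0$ such that, for infinitely many $n$, some $x\in[0,p]^n$ has the following property. For every randomized algorithm that makes at most $e^{cn}$ value queries and outputs a point $0\le y\le bx$, there is a submodular $f$ with values in $[0,3]$ and $f^+(x)\ge1/2$ such that*
$$\mathbb E[F(y)]\le(\alpha(p,b)+\varepsilon)\,f^+(x).$$

3. *Let $p\le1/2$. There are a non-negative submodular $f$ and a vector $x$ with $\|x\|_\infty\le p$ and $f^+(x)>0$ such that every $0\le y\le bx$ satisfies*
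$$F(y)\le\big(1+(pb)^3\big)\,\alpha(p,b)\,f^+(x).$$

Part 1 strictly improves (1), since $e^{-pt}>\max\{1-p,e^{-t}\}$ for $t\in(0,1]$. It needs only a small change to the known analysis. Part 2 shows that no further improvement is possible, even when $\mathcal P$ is a box. The functions in part 2 are bounded, so the additive error of part 1 is negligible on them. Parts 1 and 3 give

$$
\alpha(p,1)\le\kappa(p)\le(1+p^3)\,\alpha(p,1)\qquad(0<p\le1/2).
$$

The factor $1+p^3$ cannot be removed throughout this range.

**Theorem 1.3.** *For every $p\in[0.3,\,1/2]$ we have $\kappa(p)>\alpha(p,1)$. Moreover $\kappa(1/2)\ge0.486$, whereas $\alpha(1/2,1)=0.4773\ldots$*

For these $p$, the true gap therefore cannot be established by analyzing an efficient value-oracle algorithm that finds $y\le x$, which is the method of [CL21]. Table 1 collects some values.

| $p$ | Lower bound in [CL21] | Optimal value-oracle ratio | Lower bound on $\kappa(p)$ | Upper bound on $\kappa(p)$ |
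|---|---|---|---|---|
| $1/10$ | 0.570 | 0.5966… | 0.5966 | 0.5973 |
| $1/4$ | 0.487 | 0.5478… | 0.5478 | 0.5565 |
| $1/2$ | 0.387 | 0.4773… | 0.486 | 0.5 (an edge) |
| $1$ | 0.367 | not determined here | 0.4641 [AD26] | $30/61<0.4919$ |

*Table 1: Bounds for $b=1$. Entries in the last three columns that carry no note are proved here.*

### 1.2 Brief overview of technical ideas

*Below one half.* We start from the four functions $z_1(1-z_2)$, $z_3(1-z_4)$, $z_4(1-z_3)$ and $z_2(1-z_3z_4)$ at marginals $(s,1-s,\frac12,\frac12)$, with $s$ small. Aggarwal and Du [AD26, Theorem 3.4] use them to limit maps $x\mapsto y$ that ignore the objective; see also [AL26, Du26]. No combination of these functions puts $\kappa$ below $1/2$, because keeping just one of $z_3,z_4$ earns the best possible cut value and avoids the penalty $z_3z_4$. We replace this pair by three mutually exclusive elements. The best value of the cut-like term then requires all three, while the penalty starts at two.

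*The matching example.* The analysis of MCG is tight on a directed hyperedge whose head has marginal $p$ and whose tail has total marginal $1-p$. We mix two such hyperedge functions. At the point that MCG's analysis produces, one decreases in the large coordinates and the other increases. A suitable mixture makes that point the best symmetric one. For $p=1/2$ and $b=1$, this is the instance behind the $0.478$ hardness of Oveis Gharan and Vondrák [OV11]. Padding the tails with small elements lets us reach every real $p\le1/2$. Vondrák's symmetry gap method [Von13] then gives the query bound.

*Beyond efficient algorithms.* We stop the large coordinates of MCG early. We then raise only those that belong to one sample from the optimal correlated distribution.

### 1.3 Other related work

The guarantee of MCG relative to the concave closure appears in [AW18]. For non-monotone maximization over arbitrary downward-closed polytopes, recent algorithms achieve $4/9$ [AL26] and $2\sqrt3-3$ [AD26]. The hardness bound has been improved to $8/17$ [FK26] and to about $0.47044$ [AL26]. Chen et al. [CGL+27] characterize the optimal ratio as an infimum, which lies between these bounds. These ratios are for polytopes with no upper bound on the coordinates, and Theorem 1.2 exceeds all of them when $b=1$ and $p\le1/2$. Qiu and Singla [QS22] improved the rounding step in the prophet inequalities of [CL21].

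**Organization.** Section 2 gives notation and shows that the two versions of the gap agree. Sections 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.3, and Section 6 lists open questions. Appendix A states the known lemmas that we use. Appendix B contains the query argument.

## 2 Preliminaries

Let $\mathcal N$ be a ground set of size $n$. A function $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ is *submodular* if each marginal value $f(S+i)-f(S)$ is non-increasing in $S\subseteq\mathcal N-i$. We write $R\sim y$ for a random set that contains each $i$ independently with probability $y_i$.

The *multilinear extension* is $F(y)=\mathbb E_{R\sim y}f(R)$, and $F_{\max}(y)=\mathbb E_{R\sim y}f_{\max}(R)$. The *concave closure* $f^+(x)$ is the maximum of $\mathbb Ef(A)$ over random sets $A$ with $\Pr[i\in A]=x_i$ for all $i$. A polytope is *solvable* if linear functions can be optimized over it efficiently. We write $y\vee A$ for the vector obtained from $y$ by raising the coordinates in $A$ to $1$.

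The next lemma uses the standard refinement of a ground set, as in [Von13].

**Lemma 2.1.** *For every $p\in(0,1]$, the infimum of $F_{\max}(x)/f^+(x)$ over the pairs $(f,x)$ in the definition of $\kappa(p)$ equals $\kappa(p)$.*

*Proof.* If $y\le x$, we can couple $R'\sim y$ and $R\sim x$ so that $R'\subseteq R$. Hence $F_{\max}(x)\ge F(y)$, and the infimum is at least $\kappa(p)$.

For the converse, fix $(f,x)$ and let $M=\max_Sf(S)$. For $S\subseteq\mathcal N\times[m]$, let $\xi_i(S)$ be the fraction of $\{i\}\times[m]$ that lies in $S$. Put $g(S)=F(\xi(S))$. The marginal value of a copy of $i$ is $\partial_iF(\xi(S))/m$, so $g$ is submodular by Lemma A.1(a).

Give every copy of $i$ the marginal $x_i$, and call this vector $x'$. The sets $A\times[m]$ show that $g^+(x')\ge f^+(x)$. For $T\subseteq R$, truncating $\xi(T)$ at $x$ gives

$$
g(T)\le\max_{y\le x}F(y)+M\sum_i|\xi_i(R)-x_i|.
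$$

For $R\sim x'$, each term of the sum has expectation at most $1/(2\sqrt m)$. Thus $G_{\max}(x')\le\max_{y\le x}F(y)+Mn/(2\sqrt m)$. Let $m\to\infty$. ∎

For $a\notin T$, the *directed hyperedge* with tail $T$ and head $a$ is the function

$$
d_{T,a}(S)=\mathbf 1[S\cap T\ne\emptyset\text{ and }a\notin S].
$$

The marginal value of $a$ is $-\mathbf 1[S\cap T\neq\emptyset]$, and that of an element of $T$ is $\mathbf 1[S\cap(T+a)=\emptyset]$. Both are non-increasing, so $d_{T,a}$ is submodular.

## 3 A Correlation Gap Below One Half

*Proof of Theorem 1.1.* Let $\mathcal N=\{a_1,a_2,a_3,u,v\}$ and fix $s\in(0,1/2]$. Let $j(S)=|S\cap\{a_1,a_2,a_3\}|$, and define

$$
(h_0,h_1,h_2,h_3)=(0,2,1,0),\qquad (g_0,g_1,g_2,g_3)=(2,2,1,0).
$$

The function and the marginals are

$$
f(S)=h_{j(S)}+3\,g_{j(S)}\,\mathbf 1[v\in S]+\frac{50}{9s}\,d_{\{u\},v}(S),
\qquad x_{a_i}=\tfrac13,\quad x_u=s,\quad x_v=1-s.
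$$

*Submodularity.* The function is non-negative, and $f(\emptyset)=0$. The first term is submodular because $h$ is concave. In the second term, the marginal value of $v$ is $3g_{j(S)}$, and that of $a_i$ is $3(g_{j(S)+1}-g_{j(S)})\mathbf 1[v\in S]$. Both are non-increasing in $S$, because $g$ is non-increasing and concave. The third term is a directed edge.

*The concave closure.* Pick one $a_i$ uniformly at random. Add $u$ with probability $s$, and add $v$ otherwise. This distribution has marginals $x$, so

$$
f^+(x)\ge2+6(1-s)+\frac{50}9=\frac{122-54s}{9}.
$$

*The points below $x$.* We bound $F$ on the larger box given by $y_{a_i}\in[0,\frac13]$, $y_u\in[0,s]$ and $y_v\in[0,1]$. Since $F$ is multilinear, its maximum is attained at a vertex. Since it is non-decreasing in $y_u$, we may take $y_u=s$.

Suppose that exactly $\ell$ of the coordinates $y_{a_i}$ equal $\frac13$. Then $j(R)$ is binomial with parameters $\ell$ and $\frac13$, and we get the following values.

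| $\ell$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $\mathbb E\,h_{j(R)}$ | $0$ | $2/3$ | $1$ | $10/9$ |
| $\mathbb E\,g_{j(R)}$ | $2$ | $2$ | $17/9$ | $46/27$ |
| $F$ when $y_v=1$ | $54/9$ | $60/9$ | $60/9$ | $56/9$ |
| $F$ when $y_v=0$ | $50/9$ | $56/9$ | $59/9$ | $60/9$ |

Hence $\max_{y\le x}F(y)/f^+(x)\le30/(61-27s)$. Taking $s=1-p$ proves the bound for $p<1$, and letting $s\to0$ proves it for $p=1$. The statement about $F_{\max}$ follows from Lemma 2.1. ∎

In the submodular prophet problem, each of several independent random variables realizes one element of the ground set. Suppose that there is no feasibility constraint. Then the prophet's value $\mathrm{OPT}$ is the expected value of the best subset of the realized elements. The relaxation in [CL21, Claim 3.4] is $\max_{z\in\mathcal P''}f^+(z)$, where $\mathcal P''$ consists of the vectors bounded by the realization probabilities.

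**Corollary 3.1.** *For every $\varepsilon>0$ there is an unconstrained instance, with a non-negative submodular objective and $\mathrm{OPT}>0$, in which $\max_{z\in\mathcal P''}f^+(z)\ge(61/30-\varepsilon)\,\mathrm{OPT}$.*

*Proof.* Take $(f,x)$ from Theorem 1.1, with a small enough error. Let variable $i$ realize element $i$ with probability $x_i$, and otherwise a dummy element that $f$ ignores. Then $\mathrm{OPT}=F_{\max}(x)$, and the relaxation is at least $f^+(x)$. ∎

**Remark 3.2.** Our example has a marginal close to $1$. Observation 3.1 in the July 2021 version of [CL21] removes large marginals by splitting an element into interchangeable copies. That reduction needs monotonicity: a negative marginal value of one copy rises to $0$ when another copy is added, which violates submodularity.

The conclusion drawn from the reduction also fails for non-monotone functions. It asserts that some $y\in b\cdot\mathcal P''$ has $F(y)\ge(1-e^{-b}-\varepsilon)\mathrm{OPT}$ (see also [QS22, Proposition 4.4]). Let $v$ always be realized, let $u$ be realized with probability $s$, and take $f(S)=\mathbf 1[v\in S]+d_{\{u\},v}(S)/(bs)$. Then $F\le1$ on $b\cdot\mathcal P''$, while $\mathrm{OPT}=1-s+1/b$. As $s\to0$, the ratio tends to $b/(1+b)<1-e^{-b}$. This does not affect Theorems 1.1–1.3 of [CL21] or its results for monotone functions.

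## 4 The Optimal Ratio for Marginals at Most One Half

### 4.1 The guarantee of Measured Continuous Greedy

The following inequality is the usual step in the analysis of MCG [FNS11, AW18, CL21].

**Lemma 4.1.** *For all $y,z\in[0,1]^n$,*
$$\sum_iz_i(1-y_i)\,\partial_iF(y)\ge(1-\|y\|_\infty)f^+(z)-F(y).$$

*Proof.* Let the random set $A$ attain $f^+(z)$. The left side equals $\mathbb E\sum_{i\in A}(1-y_i)\partial_iF(y)$. By Lemma A.1(b), this is at least $\mathbb E F(y\vee A)-F(y)$. Now apply Lemma A.2. ∎

The analysis in [CL21] bounds each coordinate at time $t$ by $\min\{p,1-e^{-t}\}$. We use the bound $1-e^{-pt}$, which holds because the directions of motion also lie in $[0,p]^n$.

*Proof of Theorem 1.2, part 1.* Let $V=\max_{z\in\mathcal P}f^+(z)$ and $M=\max_Sf(S)$, so $V\le M$. MCG starts at $y^0=0$ and takes $J$ steps of length $\delta=b/J$. In step $j$ it does the following.

- It estimates each $\partial_iF(y^j)$ to within $\eta M$. By Hoeffding's inequality, $O(\eta^{-2}\log(nJ))$ samples per estimate make all estimates accurate with high probability.
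- It picks $v^j\in\mathcal P$ that maximizes the estimate of $\sum_iv_i(1-y_i^j)\partial_iF(y^j)$.
- It sets $y_i^{j+1}=y_i^j+\delta v_i^j(1-y_i^j)$ for all $i$.

We have $y^J\le\delta\sum_jv^j$, so $y^J\in b\cdot\mathcal P$. Since $v_i^j\le p$, we also have $1-y_i^j\ge(1-p\delta)^j$. The second derivatives of $F$ are at most $2M$ in absolute value. Taylor's theorem and Lemma 4.1 therefore give

$$
F(y^{j+1})\ge(1-\delta)F(y^j)+\delta(1-p\delta)^jV-\delta(2n\eta+n^2\delta)M.
$$

Solving this recurrence from $F(y^0)\ge0$ yields

$$
F(y^J)\ge\frac{(1-p\delta)^J-(1-\delta)^J}{1-p}\,V-(2n\eta+n^2\delta)M.
$$

Since $(1-p\delta)^J\ge e^{-pb}-\delta$ and $(1-\delta)^J\le e^{-b}$, the coefficient of $V$ is at least $\alpha(p,b)-\delta/(1-p)$. Take $\eta=\varepsilon/(6n)$ and $\delta\le(1-p)\varepsilon/(3n^2)$. ∎

Applying this to the box $\mathcal P=[0,x]$ and letting $\varepsilon\to0$ gives $\kappa(p)\ge\alpha(p,1)$.

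### 4.2 A matching instance

Fix $p\in(0,1/2]$ and $b\in(0,1]$, and write $\alpha=\alpha(p,b)$. Let $k=3$ if $p\le1/3$, and let $k=2$ otherwise. Then $kp\le1$. Also $e^{b(1-p)}<k$, because $e<3$ and $e^{2/3}<2$. Hence

$$
\gamma:=\frac{e^{b(1-p)}-1}{k-1}\in(0,1),\qquad\text{and}\qquad (k-1)\gamma e^{-b}=e^{-pb}-e^{-b}=(1-p)\alpha. \tag{2}
$$

Let $m\ge1/p$ be an integer. The ground set consists of $a_1,\dots,a_k$ and disjoint sets $C_0,C_1,\dots,C_k$ of $m$ elements each. Let $C=\bigcup_{i=0}^kC_i$. The marginals are

$$
x_{a_i}=p,\qquad x_c=\frac pm\quad(c\in C\setminus C_0),\qquad x_c=\frac{1-kp}m\quad(c\in C_0).
$$

Thus $\|x\|_\infty=p$ and $\sum_{c\in C}x_c=1$. For $i\in[k]$ define two tails,

$$
T_i=C\setminus C_i,\qquad T_i'=C_0\cup\{a_j:j\ne i\},
$$

and let

$$
f=\frac1{k(1-p)}\sum_{i=1}^k\Big((1-\gamma)\,d_{T_i,a_i}+\gamma\,d_{T_i',a_i}\Big).
$$

This function is submodular, and its values lie in $[0,2]$.

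**Lemma 4.2.** $f^+(x)\ge1$.

*Proof.* Pick one element $c\in C$, with probabilities $x_c$. Let $A=\{c\}$ if $c\in C_0$, and let $A=\{c,a_j\}$ if $c\in C_j$ with $j\ge1$. This distribution has marginals $x$. Both $d_{T_i,a_i}(A)$ and $d_{T_i',a_i}(A)$ equal $1$ exactly when $c\notin C_i$, which has probability $1-p$. Hence $\mathbb Ef(A)=1$. ∎

**Lemma 4.3.** *Let $0\le y\le bx$, and put $z_i=e^{pb}(1-y_{a_i})$. Then*
$$F(y)\le\frac{\alpha}{k-1}\Big(\sum_{i=1}^kz_i-\prod_{i=1}^kz_i\Big)+\frac1m.$$

*Proof.* We have $0\le e^{-t}-(1-t)\le t^2/2$ for $t\in[0,1]$, and $\sum_{c\in C}x_c^2\le1/m$. So every $D\subseteq C$ satisfies

$$
\prod_{c\in D}(1-y_c)\ge\prod_{c\in D}(1-bx_c)\ge\exp\Big(-b\sum_{c\in D}x_c\Big)-\frac1{2m}.
$$

Apply this with $D=T_i$ and with $D=C_0$. For $R\sim y$ we obtain

$$
\begin{aligned}
\mathbb E\,d_{T_i,a_i}(R)&\le(1-y_{a_i})\big(1-e^{-b(1-p)}\big)+\frac1{2m}=(e^{-pb}-e^{-b})z_i+\frac1{2m},\\
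\mathbb E\,d_{T_i',a_i}(R)&\le(1-y_{a_i})-e^{-b(1-kp)}\prod_{j=1}^k(1-y_{a_j})+\frac1{2m}=e^{-pb}z_i-e^{-b}\prod_{j=1}^kz_j+\frac1{2m}.
\end{aligned}
$$

Adding these with the weights in $f$, and using $1-p\ge1/2$, gives

$$
F(y)\le\frac1{k(1-p)}\Big(\big(e^{-pb}-e^{-b}+\gamma e^{-b}\big)\sum_iz_i-k\gamma e^{-b}\prod_iz_i\Big)+\frac1m.
$$

By (2), the coefficient of $\sum_iz_i$ inside the brackets is $k\gamma e^{-b}$, and $\gamma e^{-b}/(1-p)=\alpha/(k-1)$. ∎

**Corollary 4.4.** *If $0\le y\le bx$ and $y_{a_1}=\dots=y_{a_k}$, then $F(y)\le\alpha+1/m$.*

*Proof.* We have $kz-z^k\le k-1$ for all $z\ge0$. ∎

Appendix B derives part 2 of Theorem 1.2 from Lemma 4.2 and Corollary 4.4. For part 3 we must also handle asymmetric points.

*Proof of Theorem 1.2, part 3.* Let $q=pb\le1/2$, and write $z_i=1+\delta_i$. Since $y_{a_i}\in[0,q]$, we have $\delta_i\in[-L,U]$, where

$$
U=e^q-1,\qquad L=1-(1-q)e^q\in[0,1].
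$$

We claim that $(\sum_iz_i-\prod_iz_i)/(k-1)\le1+UL$.

For $k=2$ the left side is $1-\delta_1\delta_2$, and the claim is immediate. For $k=3$ it is $1-E/2$, where

$$E=\delta_1\delta_2+\delta_1\delta_3+\delta_2\delta_3+\delta_1\delta_2\delta_3.$$

The multilinear function $E$ is minimized at a vertex of $[-L,U]^3$. When zero, one, two or three coordinates equal $U$, its value is respectively

$$
3L^2-L^3,\qquad -2UL+L^2(1+U),\qquad -2UL+U^2(1-L),\qquad 3U^2+U^3.
$$

Each of these is at least $-2UL$, which proves the claim.

Both $U/q$ and $L/q^2$ are power series in $q$ with non-negative coefficients. Hence $UL/q^3$ is at most its value at $q=1/2$, which is below $0.92$. Lemma 4.3 now gives $F(y)\le\alpha(1+0.92q^3)+1/m$. For large $m$ this is at most $\alpha(1+q^3)$, and Lemma 4.2 completes the proof. ∎

## 5 Good Points That Value Queries Cannot Find

The next lemma builds a point below $x$ from one sample of an optimal correlated distribution.

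**Lemma 5.1.** *Let $p,T\in(0,1)$, and suppose that*

$$
1-e^{-pT}\,\frac{1-T+pT/r}{2-T}\le r\qquad\text{for all }r\in[pT,p]. \tag{3}
$$

*Then*

$$
\kappa(p)\ge V(T):=\frac{\alpha(p,T)+(1-T)e^{-pT}}{2-T}.
$$

*Proof.* Fix $f$ and $x$ with $\|x\|_\infty\le p$. Delete the elements with $x_i=0$, and scale $f$ so that $f^+(x)=1$. Let $A$ be a random set with marginals $x$ and $\mathbb Ef(A)=1$. Give element $i$ the deadline

$$t_i=\min\{1,\;pT/x_i\}\in[T,1].$$

*The path.* Define $y(t)$ for $t\in[0,1]$ as follows. Coordinate $i$ equals $1-e^{-x_it}$ until the first time at which $t=t_i$ or $\partial_iF(y(t))\le0$. After that it stays constant. The path is non-decreasing, so a partial derivative that becomes non-positive remains so. Thus, for all but finitely many $t$,

$$
\frac d{dt}F(y(t))=\sum_{i:\,t_i>t}x_i\big(1-y_i(t)\big)\max\{0,\partial_iF(y(t))\}. \tag{4}
$$

Let $w=y(1)$. Since $x_it_i\le pT$, we have $\|w\|_\infty\le1-e^{-pT}$.

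*Before time $T$.* For $t<T$, the sum in (4) is over all elements, and $\|y(t)\|_\infty\le1-e^{-pt}$. Lemma 4.1 gives $\frac d{dt}F(y(t))\ge e^{-pt}-F(y(t))$. Therefore $F(y(T))\ge\alpha(p,T)$.

*After time $T$.* Let $A_t=\{i\in A:t_i\le t\}$. Since $y(t)\le w\le w\vee A_t$, equation (4) and Lemmas A.1 and A.2 give

$$
\begin{aligned}
\frac d{dt}F(y(t))&\ge\mathbb E\sum_{i\in A\setminus A_t}(1-w_i)\,\partial_iF(w\vee A_t)\\
&\ge\mathbb E\big[F(w\vee A)-F(w\vee A_t)\big]\\
&\ge e^{-pT}-\mathbb EF(w\vee A_t).
\end{aligned}
$$

Integrating from $T$ to $1$, we obtain

$$
F(w)+\mathbb E\int_T^1F(w\vee A_t)\,dt\ \ge\ \alpha(p,T)+(1-T)e^{-pT}. \tag{5}
$$

*The final point.* For a fixed $A$, the points $w$ and $w\vee A_t$ form a finite chain. Consider their convex combination

$$
z^A=\frac1{2-T}\Big(w+\int_T^1(w\vee A_t)\,dt\Big).
$$

By Lemma A.1(c) and (5), we have $\mathbb EF(z^A)\ge V(T)$.

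It remains to check that $z^A\le x$. If $i\notin A$ or $t_i=1$, then $z_i^A=w_i\le1-e^{-x_i}\le x_i$. Otherwise $x_i\in(pT,p]$ and $t_i=pT/x_i$, so (3) gives

$$
1-z_i^A=(1-w_i)\,\frac{1-T+t_i}{2-T}\ge e^{-pT}\,\frac{1-T+pT/x_i}{2-T}\ge1-x_i.
$$

Hence some outcome of $A$ gives a point below $x$ of value at least $V(T)$. ∎

*Proof of Theorem 1.3.* Fix $p\in[0.3,1/2]$. As $T\to1$, the left side of (3) tends to $1-e^{-p}$ and the right side tends to $p$, both uniformly in $r\in[pT,p]$. Since $1-e^{-p}<p$, condition (3) holds for all $T$ close enough to $1$.

We have $V(1)=\alpha(p,1)$. Using $\partial_T\alpha(p,T)=e^{-pT}-\alpha(p,T)$, we compute

$$
V'(T)=\frac{1-T}{(2-T)^2}\Big[e^{-pT}\big(1-p(2-T)\big)-\alpha(p,T)\Big].
$$

Put $s=1-p\le0.7$. At $T=1$, the bracket equals $e^{-p}\big(s-(1-e^{-s})/s\big)$. This is negative, because $(1-e^{-s})/s$ is decreasing and exceeds $0.71$ at $s=0.7$. So $V(T)>V(1)$ for $T$ slightly below $1$, and Lemma 5.1 gives $\kappa(p)>\alpha(p,1)$.

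For $p=1/2$, take $T=0.58$. We use $e^{-0.29}>0.7482$ and $e^{-0.58}<0.5599$. Condition (3) becomes

$$
r+\frac{0.29\,e^{-0.29}}{1.42\,r}\ \ge\ 1-\frac{0.42\,e^{-0.29}}{1.42}.
$$

By the AM–GM inequality, the left side is at least $2\sqrt{0.1528}>0.781$. The right side is below $0.779$. Finally,

$$V(0.58)=\frac{2.42\,e^{-0.29}-2e^{-0.58}}{1.42}>0.486.\qquad∎$$

## 6 Conclusion

For marginals at most $1/2$, we determined the optimal value-oracle form of the fine-grained bound of [CL21]. We also determined the corresponding correlation gap to within a factor $1+p^3$. For unrestricted marginals, we showed that cut functions are not the worst case.

We have not found the exact value of $\kappa(1)$, which lies in $[2\sqrt3-3,\ 30/61]$. We also leave open whether $\kappa(1/2)=1/2$, and whether $\kappa(p)>\alpha(p,1)$ for $p<0.3$.

## Appendix A: Useful Lemmas

Throughout this appendix, $f$ is non-negative and submodular.

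**Lemma A.1** (standard).

- *(a) $\partial_iF(y)$ does not depend on $y_i$, is non-increasing in $y$, and has absolute value at most $\max_Sf(S)$.*
- *(b) If $y\le y'$, then $F(y')-F(y)\le\sum_i(y_i'-y_i)\,\partial_iF(y)$.*
- *(c) If $y^1\le\dots\le y^r$, and $\lambda_1,\dots,\lambda_r\ge0$ sum to $1$, then $F(\sum_j\lambda_jy^j)\ge\sum_j\lambda_jF(y^j)$.*

*Proof.* Part (a) follows from $\partial_iF(y)=\mathbb E_{R\sim y}[f(R+i)-f(R-i)]$. It implies that $F$ is concave on every segment with comparable endpoints, which gives (b). Part (c) follows by induction, because every convex combination of $y^1,\dots,y^{r-1}$ lies below $y^r$. ∎

**Lemma A.2** ([FNS11, Lemma III.5]). *For all $y\in[0,1]^n$ and $A\subseteq\mathcal N$, we have $F(y\vee A)\ge(1-\|y\|_\infty)f(A)$.*

**Lemma A.3** ([Von13, Lemmas 3.1 and 3.2]). *Let $f$ be invariant under a group $\mathcal G$ of permutations of $\mathcal N$. Let $\bar y$ denote the average of the images of $y$ under $\mathcal G$. For every $\eta>0$ there are $\delta>0$ and $\hat F:[0,1]^{\mathcal N}\to\mathbb R_{\ge0}$ with the following properties.*

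- *(a) $|\hat F(y)-F(y)|\le\eta$ for all $y$.*
- *(b) $\hat F(y)=\hat F(\bar y)$ whenever $\|y-\bar y\|_2^2\le\delta$.*
- *(c) For every $r\ge1$, the function $S\mapsto\hat F(\xi(S))$ on subsets of $\mathcal N\times[r]$ is submodular, where $\xi_e(S)=|S\cap(\{e\}\times[r])|/r$.*

## Appendix B: Proof of Theorem 1.2, Part 2

We follow the method of [Von13]. Our benchmark is a concave closure and our output is fractional, so we give the argument in full.

*Setup.* Assume $\varepsilon\le1$, and let $\eta=\varepsilon/8$. Take the instance $(\mathcal N,f,x)$ of Section 4.2 with $m\ge\max\{1/p,1/\eta\}$. Let $\mathcal G$ be the group of order $k$ that cyclically shifts the pairs $(a_i,C_i)$, $i\in[k]$, and fixes each element of $C_0$. Both $f$ and $x$ are invariant under $\mathcal G$. Let $\hat F$ and $\delta$ be given by Lemma A.3.

The new ground set is $\mathcal N\times[r]$, with marginals $x'_{(e,t)}=x_e$. For $\sigma=(\sigma_1,\dots,\sigma_r)\in\mathcal G^r$ and a set $S$, define

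$$
\xi^\sigma_e(S)=\frac1r\,\big|\{t:(\sigma_t(e),t)\in S\}\big|,\qquad \zeta(S)=\overline{\xi^\sigma(S)}.
$$

If $O_e$ is the orbit of $e$, then $\zeta_e(S)$ is the fraction of $O_e\times[r]$ that lies in $S$. In particular, $\zeta$ does not depend on $\sigma$. For $S\ne\emptyset$ let

$$
f_\sigma(S)=\hat F(\xi^\sigma(S)),\qquad f_*(S)=\hat F(\zeta(S)),
$$

and let both functions be $0$ on the empty set. Their values lie in $[0,3]$. Each $f_\sigma$ is submodular by Lemma A.3(c), since relabeling the elements and lowering the value of $\emptyset$ both preserve submodularity.

*The benchmark.* Let $A$ be the non-empty random set from Lemma 4.2, and let $S_A=\{(\sigma_t(e),t):e\in A,\ t\in[r]\}$. Since $x$ is invariant, $S_A$ has marginals $x'$. Also $\xi^\sigma(S_A)=\mathbf 1_A$. Hence $f_\sigma^+(x')\ge1-\eta$ for every $\sigma$.

*Indistinguishability.* Choose $\sigma$ uniformly at random. For a fixed $S$, each $\xi_e^\sigma(S)$ is an average of $r$ independent indicators, and its mean is $\zeta_e(S)$. Hoeffding's inequality and Lemma A.3(b) give

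$$
\Pr_\sigma[f_\sigma(S)\ne f_*(S)]\le\rho:=2|\mathcal N|\,e^{-2r\delta/|\mathcal N|}. \tag{6}
$$

Fix the coins of an algorithm that makes at most $Q$ queries, and answer its queries with $f_*$. By (6), with probability at least $1-Q\rho$ its run on $f_\sigma$ is identical. Let $y\le bx'$ be the output of this run, which does not depend on $\sigma$.

*The value of the output.* Let $R\sim y$ be independent of $\sigma$. By (6),

$$
\mathbb E_\sigma F_\sigma(y)\le\mathbb Ef_*(R)+3\rho\le\mathbb EF(\zeta(R))+\eta+3\rho.
$$

The vector $\mathbb E\zeta(R)$ is invariant under $\mathcal G$ and lies below $bx$. Corollary 4.4 thus gives $F(\mathbb E\zeta(R))\le\alpha+\eta$. Each coordinate of $\zeta(R)$ has standard deviation at most $1/(2\sqrt r)$, and $|\partial_eF|\le2$. Therefore

$$\mathbb EF(\zeta(R))\le\alpha+\eta+\frac{|\mathcal N|}{\sqrt r}.$$

The runs that differ add at most $3Q\rho$. So the expected value of the algorithm's output, over $\sigma$ and its coins, is at most

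$$
\alpha+2\eta+\frac{|\mathcal N|}{\sqrt r}+3(Q+1)\rho.
$$

Put $n=r|\mathcal N|$ and $c=\delta/|\mathcal N|^2$. If $Q\le e^{cn}$ and $r$ is large, this is at most $\alpha+3\eta$. Some fixed $\sigma$ then satisfies the same bound. Finally,

$$\alpha+3\eta\le(\alpha+\varepsilon)(1-\eta)\le(\alpha+\varepsilon)\,f_\sigma^+(x').\qquad∎$$
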